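\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Loss}{\mathop{\mathrm{Loss}}\nolimits}
\newcommand{\artanh}{\mathop{\mathrm{artanh}}\nolimits}
\newcommand{\sign}{\mathop{\mathrm{sign}}\nolimits}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Tight Lower Bound for Kernel Ridge Regression\\ on Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the exact order of the expected regret of on-line ridge
regression with the Gaussian kernel, independent Gaussian signals, and
worst-case bounded outcomes. With clipping the regret is known to be
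polylogarithmic. Without clipping it is of order $T^\alpha/(\ln T)^{3/2}$,
where $\alpha$ is explicit and equals $\log_2(49/25)\approx0.97$ for unit
parameters. The same exponent occurs almost surely, along a subsequence, for
all independent identically distributed examples in this model whose
regression function is not entire.
\end{abstract}

\section{Introduction}

Ridge regression is run on-line by refitting it after every example. Zhdanov
and Kalnishkan \cite{ZK} compare its cumulative loss with the regularised loss
of the best function chosen in hindsight; we call the difference the
\emph{regret}. Their tool is an identity whose linear case is implicit in
\cite{AW}. They deduce that if outcomes lie in $[-Y,Y]$ and predictions are
clipped to this interval, the regret is at most $4Y^2\ln\det(I+K_T/a)$. For the
Gaussian kernel and independent Gaussian signals in $\R^d$ this gives the
expected regret $O((\ln T)^{d+1})$, by an estimate from \cite{SKF}. For
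unclipped ridge regression they obtain a multiplicative bound and, on compact
domains, show that the ratio of the two losses tends to 1 if the losses grow to
infinity.

One might hope that for random signals clipping is only a convenience of the
proof. This paper shows that it is essential and determines the best bound that
holds without it. Theorem~\ref{th_worst} gives matching upper and lower bounds
of order $T^\alpha/(\ln T)^{3/2}$. The exponent depends on the width of the
kernel relative to the spread of the signals, but not on the dimension.
Theorem~\ref{th_iid} shows that no adversary is needed. For example, take the
kernel $e^{-(x-\tilde x)^2}$, standard normal signals $x_t$, and
$y_t=\sign x_t$. Then, for any fixed ridge, the regret is almost surely
\[
T^{\log_2(49/25)+o(1)}=T^{0.9708\ldots+o(1)}\enspace.
\]
The corollaries find the best regret obtainable by increasing the ridge, limit
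the speed at which the ratio of losses tends to 1, and compare ridge regression
with aggregating algorithm regression \cite{Vovk,AW,GKV}.

The earlier lower bounds closest to ours are of a different kind. Theorem~3 in
\cite{Vovk} separates ridge regression from aggregating algorithm regression by
means of unbounded feature vectors; by \cite{ZV}, it prevents the coefficient 4
from being lowered below $3/(2\ln2)$. In our model all feature vectors have
norm 1, and we study the removal of clipping rather than this coefficient. For
a fixed source and a finite-dimensional model, misspecification changes only
the coefficient of $\ln T$ in the regret of plug-in prediction, under
regularity conditions \cite{Wei,GdR}. In the batch setting, Va\v skevi\v cius
and Zhivotovskiy \cite{VZ} identify the product of the leverage and the squared
residual as the quantity that can make least squares suboptimal. They design a
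distribution on which constrained least squares loses a factor of the square
root of the dimension. The same product drives our example, but the loss is a
power of $T$ while the effective dimension is polylogarithmic. Its analytic
source is the exponential growth of high moments of the eigenfunctions of the
kernel, noted in \cite{BS}. This is akin to the divergence of Hermite
polynomial series in $L_p$ for $p\ne2$ \cite{Pollard}.

Section~\ref{sect_model} defines the regret and the model.
Section~\ref{sect_bounds} states the theorems and Section~\ref{sect_cor} draws
the corollaries. Section~\ref{sect_eigen} estimates the eigenfunctions, and
Section~\ref{sect_proofs} uses these estimates to prove the theorems. Two
routine calculations with Hermite functions are placed in the appendixes.

\section{On-line Ridge Regression and the Gaussian Model}
\label{sect_model}

\subsection{The Regret}

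Let $\Kcal$ be a kernel with the reproducing kernel Hilbert space $\Fcal$ and
let $a>0$ be the \emph{ridge}. On step $t$ the learner sees a signal $x_t$,
makes a prediction, and then sees an outcome $y_t\in\R$. Put
$K_t=(\Kcal(x_i,x_j))_{i,j\le t}$, and let $k_t(x)=(\Kcal(x_i,x))_{i\le t}$ and
$Y_t=(y_i)_{i\le t}$ be column vectors. The prediction of ridge regression and
its \emph{leverage} are
\begin{align*}
\gamma_t&=Y_{t-1}'(K_{t-1}+aI)^{-1}k_{t-1}(x_t)\enspace,\\
\delta_t&=\tfrac1a\left(\Kcal(x_t,x_t)-
k_{t-1}'(x_t)(K_{t-1}+aI)^{-1}k_{t-1}(x_t)\right)\enspace,
\end{align*}
where the matrix products are 0 for $t=1$. We have
$0\le\delta_t\le\Kcal(x_t,x_t)/a$. Let
\[
\Loss_T=\sum_{t=1}^T(\gamma_t-y_t)^2\enspace,\qquad
m_T=\min_{f\in\Fcal}\left(\sum_{t=1}^T(f(x_t)-y_t)^2+a\|f\|_\Fcal^2\right)\enspace.
\]
Theorem~1 of \cite{ZK} states that for every sample
\begin{equation}
\label{eq_identity}
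\sum_{t=1}^T\frac{(\gamma_t-y_t)^2}{1+\delta_t}=m_T=aY_T'(K_T+aI)^{-1}Y_T\enspace.
\end{equation}
The regret is therefore
\begin{equation}
\label{eq_regret}
R_T=\Loss_T-m_T=\sum_{t=1}^T\frac{\delta_t}{1+\delta_t}(\gamma_t-y_t)^2
=\sum_{t=1}^T\delta_t(m_t-m_{t-1})\enspace.
\end{equation}
In particular, $R_T$ does not decrease with $T$.

\subsection{The Model}

From now on $\Kcal(x,\tilde x)=e^{-b\|x-\tilde x\|^2}$ on $\R^d$ and the signals
are independent with the distribution $\mu=\mathcal N(0,cI)$, where $b,c>0$.
The coordinates of $x$ are $x^{(1)},\ldots,x^{(d)}$. Random outcomes
$y_t\in[-Y,Y]$ are \emph{admissible} if every $x_{t+1}$ is independent of
$(x_1,y_1,\ldots,x_t,y_t)$. They can be chosen by any adversary who does not
know future signals. Define
\[
\rho=\frac1{\sqrt{1+8bc}}\enspace,\qquad
\alpha=\frac{2\artanh(\rho/2)}{\artanh\rho}\enspace.
\]
Since $\artanh$ is strictly convex on $[0,1)$, we have $0<\alpha<1$. The
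exponent tends to 0 as $bc\to0$ and to 1 as $bc\to\infty$. For $b=c=1$ we get
$\rho=1/3$ and $\alpha=\log_2(49/25)$. Let
\[
\ell(\nu)=\ln(2+\nu)\enspace,\qquad\Lambda(\nu)=\nu^\alpha\ell(\nu)^{-3/2}\enspace.
\]

Fix an arbitrary $a_0>0$. We consider ridges $a\ge a_0$, which may depend on the
horizon $T$; ridges tending to 0 are not covered. The notation $F\lesssim G$
means that $F\le CG$, where $C$ depends only on $b$, $c$, $d$, $a_0$, and any
auxiliary exponents that have been fixed. We write $F\asymp G$ if
$F\lesssim G\lesssim F$.

\section{The Bounds}
\label{sect_bounds}

\begin{theorem}
\label{th_worst}
For all $T\ge a\ge a_0$ we have
\[
\sup ER_T\asymp Y^2\Lambda(T/a)=Y^2\frac{(T/a)^\alpha}{(\ln(2+T/a))^{3/2}}\enspace,
\]
where the supremum is over admissible outcomes. Moreover, if $T/a$ exceeds a
constant, there are admissible outcomes such that
\begin{equation}
\label{eq_zero}
E\left(\Loss_T-\sum_{t=1}^Ty_t^2\right)\gtrsim Y^2\Lambda(T/a)\enspace.
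\end{equation}
\end{theorem}

Inequality (\ref{eq_zero}) says that ridge regression can fall this far behind
the learner who always predicts 0. The outcomes in Theorem~\ref{th_worst} are
adjusted to the horizon. In the next theorem the source is fixed.

\begin{theorem}
\label{th_iid}
Fix $a>0$. Let the examples $(x_t,y_t)$ be independent and identically
distributed, with $x_t\sim\mu$ and $|y_t|\le Y$. Suppose that
$r(x)=E(y_t\mid x_t=x)$ does not coincide almost everywhere with the restriction
of an entire function on $\mathbb C^d$. Then almost surely
\[
\limsup_{T\to\infty}\frac{\ln R_T}{\ln T}=\alpha\enspace.
\]
If $r$ is a non-zero multiple of $\sign x^{(1)}$, the upper limit is a limit.
\end{theorem}

The theorem covers step functions, non-zero smooth functions with compact
support, and even real-analytic functions such as $\tanh x^{(1)}$.

The exponent arises as follows. After $t$ steps ridge regression roughly keeps
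the Hermite components of $r$ up to some degree $n$ of order $\ln t$. The last
of them are very large at a distance of order $\sqrt{\ln t}$ from the origin,
and the leverage is large there too. A term of (\ref{eq_regret}) then behaves
like $1/t$ times the fourth moment of the $n$th eigenfunction, and this moment
is $t^{\alpha+o(1)}$. The main difficulty is to exclude cancellation between
components of different degrees.

\section{Corollaries}
\label{sect_cor}

\subsection{Tuning the Ridge}

A larger ridge reduces $R_T$ but increases $m_T$. To see the net effect, let
$Y=1$ and consider the regret against the unit ball,
\[
R_T^*(a)=\sup_{\|f\|_\Fcal\le1}\ \sup
E\left(\Loss_T-\sum_{t=1}^T(f(x_t)-y_t)^2\right)\enspace,
\]
where the inner supremum is over admissible outcomes. For clipped ridge
regression with $a=1$ the corresponding quantity is $O((\ln T)^{d+1})$.

\begin{corollary}
For $T\ge2$ we have
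\[
\inf_{a\ge1}R_T^*(a)\asymp\left(\frac{T^\alpha}{(\ln T)^{3/2}}\right)^{1/(1+\alpha)}\enspace.
\]
\end{corollary}

\begin{proof}
Take $f=\Kcal(0,\cdot)$ and $y_t=f(x_t)$, and let $\kappa=(Ef(x_1)^2)^{1/2}$.
Since $|\gamma_t|\le(t-1)/a$, we have $E(\gamma_t-y_t)^2\ge\kappa^2/4$ whenever
$t-1\le\kappa a/2$. Thus $R_T^*(a)\gtrsim\min(a,T)$. For $1\le a\le T$ this and
(\ref{eq_zero}) give $R_T^*(a)\gtrsim a+\Lambda(T/a)$. Conversely,
$R_T^*(a)\le a+\sup ER_T\lesssim a+\Lambda(T/a)$. It remains to balance the two
terms.
\end{proof}

For $b=c=1$ the power of $T$ is $0.4926\ldots$, barely below the power $1/2$
that the multiplicative bound of \cite{ZK} guarantees for every bounded kernel.

\subsection{The Ratio of the Losses}

The domain $\R^d$ is not compact, so Corollary~4 of \cite{ZK} does not apply.
Its conclusion survives, but the convergence is slow.

\begin{corollary}
\label{cor_ratio}
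Under the conditions of Theorem~\ref{th_iid}, almost surely $\delta_t\to0$ and
$\Loss_T/m_T\to1$, while the sequence $T^\kappa(\Loss_T/m_T-1)$ is unbounded for
every $\kappa>1-\alpha$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem_sample} below shows that $\sum_tE\delta_t^2<\infty$, so
$\delta_t\to0$ almost surely. By (\ref{eq_regret}) and Theorem~\ref{th_iid},
$m_T\ge aR_T\to\infty$. The last expression in (\ref{eq_regret}) then gives
$R_T/m_T\to0$. On the other hand, $m_T\le Y^2T$, so $R_T/m_T\ge R_T/(Y^2T)$.
\end{proof}

\subsection{A Comparison with Aggregating Algorithm Regression}

Aggregating algorithm regression predicts $\gamma_t/(1+\delta_t)$. Denote its
cumulative loss by $\Loss_T^{\mathrm{AAR}}$. In our example it gains on the best
regressor as much as ridge regression loses.

\begin{corollary}
If $a>0$ is fixed and $y_t=\sign x_t^{(1)}$, then almost surely
\[
m_T-\Loss_T^{\mathrm{AAR}}=(1+o(1))(\Loss_T-m_T)=T^{\alpha+o(1)}\enspace.
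\]
\end{corollary}

\begin{proof}
Expanding the squares and using (\ref{eq_identity}) we get
\[
m_T-\Loss_T^{\mathrm{AAR}}=\sum_{t=1}^T\frac{\delta_t\gamma_t^2}{(1+\delta_t)^2}
-\sum_{t=1}^T\frac{\delta_ty_t^2}{1+\delta_t}\enspace.
\]
By Lemma~\ref{lem_sample}, $E\sum_{t\le T}\delta_t\le T^{\alpha/2+o(1)}$.
Markov's inequality and the Borel--Cantelli lemma along powers of 2 give the
same bound almost surely, so the second sum is $o(R_T)$. Now (\ref{eq_regret})
and the triangle inequality imply that
$\sum_{t\le T}\delta_t\gamma_t^2/(1+\delta_t)=(1+o(1))R_T$. Since $\delta_t\to0$
and $R_T\to\infty$, the first sum is also $(1+o(1))R_T$.
\end{proof}

\section{Eigenfunctions of the Gaussian Kernel}
\label{sect_eigen}

In the rest of the paper $Y=1$; this loses no generality because the regret is
quadratic in the outcomes. We also divide the signals by $\sqrt{2c\rho}$. The
density of $\mu$ and the kernel become
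\[
p(x)=(\rho/\pi)^{d/2}e^{-\rho\|x\|^2}\enspace,\qquad
\Kcal(x,\tilde x)=\exp\left(-\frac{1-\rho^2}{4\rho}\|x-\tilde x\|^2\right)\enspace.
\]
Write $\mu[F]=\int F\,d\mu$ and $\|F\|_\mu=\mu[F^2]^{1/2}$. For $|\eps|<1$ let
$Q_\eps=(1+\eps)/(1-\eps)$, and let $q=1/Q_\rho$. The definition of $\alpha$
says that
\[
Q_{\rho/2}=q^{-\alpha/2}\enspace.
\]

\subsection{Diagonalising the Kernel}

We recall some classical facts; see \cite{Szego,Than}. The Hermite functions
$\psi_j$, defined by
\begin{equation}
\label{eq_gen}
\sum_{j\ge0}\psi_j(x)\frac{\xi^j}{\sqrt{j!}}
=\pi^{-1/4}e^{-x^2/2+\sqrt2x\xi-\xi^2/2}\enspace,
\end{equation}
form an orthonormal base of $L_2(\R)$. For a multi-index $k$ put
$\psi_k(x)=\prod_i\psi_{k_i}(x^{(i)})$ and $|k|=\sum_ik_i$. Mehler's formula
states that for complex $|\omega|<1$ and $\tau=(1-\omega)/(1+\omega)$
\begin{equation}
\label{eq_mehler}
\sum_k\omega^{|k|}\psi_k(x)\psi_k(\tilde x)=
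\frac{\exp\left(-\frac\tau4\|x+\tilde x\|^2-\frac1{4\tau}\|x-\tilde x\|^2\right)}
{(\pi(1-\omega^2))^{d/2}}\enspace.
\end{equation}
The functions $\phi_k=\psi_k/\sqrt p$ form an orthonormal base of $L_2(\mu)$.
Taking $\omega=q$ gives the known expansion (cf.\ \cite{RW}, Section~4.3.1)
\[
\Kcal(x,\tilde x)=\sum_k\lambda_{|k|}\phi_k(x)\phi_k(\tilde x)\enspace,\qquad
\lambda_n=(1-q)^dq^n\enspace.
\]
Let $\Hcal_n$ be the span of the $\phi_k$ with $|k|=n$, let $P_n$ be the
orthogonal projection onto it in $L_2(\mu)$, and let
$\Pi_n=\sum_{|k|=n}\phi_k^2$. Then $v^2\le\|v\|_\mu^2\Pi_n$ for $v\in\Hcal_n$,
and
\begin{equation}
\label{eq_diag}
\sum_n\omega^n\Pi_n(x)=(\rho(1-\omega^2))^{-d/2}e^{(\rho-\tau)\|x\|^2}\enspace.
\end{equation}

\subsection{The Leverage Function}

For $\nu>0$ define
\[
g_n(\nu)=\frac{\nu\lambda_n}{1+\nu\lambda_n}\enspace,\qquad
h_\nu=\sum_ng_n(\nu)\Pi_n\enspace.
\]
The quantity $h_{t/a}(x_{t+1})/t$ will approximate $\delta_{t+1}$. Note that
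$h_\nu(x)\le\nu\Kcal(x,x)=\nu$. For fixed $s\in(0,1)$ and $\kappa\in\R$ we have
\begin{equation}
\label{eq_sum}
\sum_ng_n(\nu)q^{-sn}(n+1)^\kappa\lesssim\nu^s\ell(\nu)^\kappa\enspace.
\end{equation}
Indeed, $g_n(\nu)\le\min(1,\nu q^n)$, so for $\nu<1$ the sum is $O(\nu)$. For
$\nu=q^{-u}\ge1$ use the inequalities
$g_n(\nu)q^{-sn}\le\nu^sq^{\min(s,1-s)|n-u|}$ and
$(n+1)^\kappa\le(u+1)^\kappa(1+|n-u|)^{|\kappa|}$.

\begin{lemma}
\label{lem_h}
Fix $s\in(0,1)$ and $\sigma\in(\alpha,1)$, and let
$\tau_s=\tanh(s\artanh\rho)$. For all $\nu>0$ and $x\in\R^d$
\begin{gather}
\label{eq_h_rough}
h_\nu(x)\lesssim\nu^se^{(\rho-\tau_s)\|x\|^2}\enspace,\qquad
\mu[h_\nu]\lesssim\nu^s\enspace,\qquad\mu[h_\nu^2]\lesssim\nu^\sigma\enspace,\\
\label{eq_h_sharp}
h_\nu(x)\lesssim\nu^{\alpha/2}\ell(\nu)^{-1/2}e^{\rho\|x\|^2/2}\enspace.
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from $g_n(\nu)\le(\nu q^n)^s$ and (\ref{eq_diag}) with
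$\omega=q^s$. The next two follow by integration, because $\tau_s>0$ and
$\tau_{\sigma/2}>\tau_{\alpha/2}=\rho/2$.

By (\ref{eq_sum}), for the last bound it suffices to show that
\begin{equation}
\label{eq_Pi}
\Pi_n(x)\lesssim(n+1)^{-1/2}Q_{\rho/2}^ne^{\rho\|x\|^2/2}\enspace.
\end{equation}
On the circle $\omega=e^{iu}/Q_{\rho/2}$, $|u|\le\pi$, we have
$\mathrm{Re}\,\tau=(1-|\omega|^2)/|1+\omega|^2\ge\rho/2+\kappa u^2$ for a
constant $\kappa>0$. Cauchy's formula for the coefficients of (\ref{eq_diag})
gives
\[
\Pi_n(x)\lesssim Q_{\rho/2}^ne^{\rho\|x\|^2/2}
\int_{-\pi}^\pi e^{-\kappa u^2\|x\|^2}du
\lesssim\frac{Q_{\rho/2}^ne^{\rho\|x\|^2/2}}{1+\|x\|}\enspace.
\]
Choose $\eta>0$ so that $Q_{\rho/4}e^{\rho\eta/4}<Q_{\rho/2}$. The last display
proves (\ref{eq_Pi}) for $\|x\|^2\ge\eta n$. For $\|x\|^2<\eta n$ take
$\omega=1/Q_{\rho/4}$ in (\ref{eq_diag}). This gives
$\Pi_n(x)\lesssim(Q_{\rho/4}e^{\rho\eta/4})^ne^{\rho\|x\|^2/2}$, which also
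implies (\ref{eq_Pi}).
\end{proof}

\subsection{A Reflection Formula}

Let $Z_v(\eps)=\mu[v^2e^{\eps\|x\|^2}]$. The next lemma ties the size of an
eigenfunction near the origin, where most signals fall, to its size far away.

\begin{lemma}
\label{lem_reflect}
If $v\in\Hcal_n$ and $0<\eps<1$, then $Z_v(\eps)=Q_\eps^{n+d/2}Z_v(-\eps)$.
\end{lemma}

\begin{proof}
Let $J_{jk}(\eps)=\int_\R\psi_j\psi_ke^{\eps x^2}dx$. Multiplying two copies of
(\ref{eq_gen}) and integrating yields
\[
\Gamma_\eps(\xi,\eta)=\sum_{j,k}J_{jk}(\eps)\frac{\xi^j\eta^k}{\sqrt{j!\,k!}}
=\frac1{\sqrt{1-\eps}}\exp\frac{\eps(\xi^2+\eta^2)+2\xi\eta}{2(1-\eps)}\enspace.
\]
By substitution,
$\Gamma_\eps(\xi,\eta)=Q_\eps^{1/2}\Gamma_{-\eps}(iQ_\eps^{1/2}\xi,-iQ_\eps^{1/2}\eta)$.
Hence
\[
J_{jk}(\eps)=i^{j-k}Q_\eps^{(j+k+1)/2}J_{jk}(-\eps)\enspace.
\]
Now take multi-indices with $|j|=|k|=n$ and multiply these equalities over the
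coordinates. The powers of $i$ cancel, and the powers of $Q_\eps$ add up to
$n+d/2$. The lemma follows by bilinearity.
\end{proof}

Let $v\in\Hcal_n$ and $\|v\|_\mu=1$. Appendix~A proves the standard local
estimate $Z_v(-\rho/4)\lesssim(n+1)^{-1/2}$. The function $Z_v$ is increasing,
so the lemma gives
\begin{equation}
\label{eq_Z}
Z_v(\eps)\lesssim(n+1)^{-1/2}Q_\eps^n\qquad\text{for }\rho/4\le\eps\le\rho\enspace.
\end{equation}
Since $\mu[e^{\rho\|x\|^2/2}]<\infty$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq_L1}
\mu[|v|]^2\lesssim Z_v(-\rho/2)\lesssim(n+1)^{-1/2}\enspace.
\end{equation}
We now show that an eigenfunction that correlates with a bounded function must
have a large fourth moment.

\begin{lemma}
\label{lem_fourth}
Let $n\ge16/\rho^2$ and $0<\theta\le1$. If $v\in\Hcal_n$, $\|v\|_\mu=1$, and
$\mu[|v|]\ge\theta n^{-1/4}$, then
\[
\mu[v^4]\gtrsim\theta^5n^{-(d+1)/2}q^{-\alpha n}\enspace.
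\]
\end{lemma}

\begin{proof}
Write $Q=Q_{\rho/2}$. Lemma~\ref{lem_reflect} and (\ref{eq_L1}) imply that
$Z_v(\rho/2)\ge C_1\theta^2n^{-1/2}Q^n$ for a constant $C_1>0$. We will locate
half of this integral in a shell. Let $\kappa=2/(1-\rho^2/4)$ be the derivative
of $\ln Q_\eps$ at $\rho/2$. By (\ref{eq_Z}) and Taylor's formula,
\[
Z_v(\rho/2\pm n^{-1/2})\lesssim n^{-1/2}Q^ne^{\pm\kappa\sqrt n}\enspace.
\]
Outside $\Omega=\{x:|\,\|x\|^2-\kappa n|\le L\sqrt n\}$ we have
$1\le e^{-L}\sum_\pm e^{\pm(\|x\|^2-\kappa n)/\sqrt n}$. The complement of
$\Omega$ thus contributes at most $C_2e^{-L}n^{-1/2}Q^n$ to $Z_v(\rho/2)$, where
$C_2$ is a constant. Take $L=\max(1,\ln(2C_2/(C_1\theta^2)))$. Then
\[
\theta^4n^{-1}Q^{2n}\lesssim\mu[v^2e^{\rho\|x\|^2/2}1_\Omega]^2
\le\mu[v^4]\,\mu[e^{\rho\|x\|^2}1_\Omega]
=\mu[v^4](\rho/\pi)^{d/2}\,\mathrm{vol}\,\Omega\enspace.
\]
On $\Omega$ we have $|\,\|x\|-\sqrt{\kappa n}|\le L$. Therefore
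$\mathrm{vol}\,\Omega\lesssim L^dn^{(d-1)/2}\lesssim\theta^{-1}n^{(d-1)/2}$.
Finally, $Q^{2n}=q^{-\alpha n}$.
\end{proof}

\section{Proofs of the Theorems}
\label{sect_proofs}

\subsection{Replacing the Sample Covariance}

Fix $t\ge1$ and put $\nu=t/a$. The feature vector
$\Phi(x)=(\lambda_{|k|}^{1/2}\phi_k(x))_k\in l_2$ has norm 1, and
$\Sigma=E\Phi(x_1)\Phi(x_1)'$ is diagonal with the entries $\lambda_{|k|}$.
Define
\begin{gather*}
M=aI+t\Sigma\enspace,\qquad z_i=M^{-1/2}\Phi(x_i)\enspace,\qquad z=z_{t+1}\enspace,\\
S=aM^{-1}+\sum_{i=1}^tz_iz_i'\enspace,\qquad w=\sum_{i=1}^ty_iz_i\enspace.
\end{gather*}
Then $ES=I$ and $\|z\|^2=h_\nu(x_{t+1})/t$. The passage from kernel to linear
ridge regression (\cite{ZK}, Section~6.5) and (\ref{eq_identity}) give
\begin{equation}
\label{eq_linear}
\gamma_{t+1}=z'S^{-1}w\enspace,\quad\delta_{t+1}=z'S^{-1}z\enspace,\quad
w'S^{-1}w=\sum_{i=1}^ty_i^2-m_t\le t\enspace.
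\end{equation}
In particular, $\gamma_{t+1}^2\le t\delta_{t+1}$. Let $D=\|S-I\|$ be the
operator norm.

\begin{lemma}
\label{lem_sample}
Fix $\sigma\in(\alpha,1)$. Then $ED^2\lesssim\nu^\sigma/t$. There is a constant
$N$ such that the event $G=\{\|S^{-1}\|\le4N\}$ fails with probability
$\lesssim t^{-4}$. Moreover, $E\delta_{t+1}^2\lesssim t^{\sigma-2}$ and
$E\delta_{t+1}\lesssim t^{\sigma/2-1}$.
\end{lemma}

\begin{proof}
The operator $S-I$ is the sum of the independent centred terms
$z_iz_i'-Ez_iz_i'$. The sum of any fixed group of these terms has expected
squared Hilbert--Schmidt norm at most
$tE\|z\|^4=\mu[h_\nu^2]/t\lesssim\nu^\sigma/t$. This proves the first claim.

Take an integer $N\ge4/(1-\sigma)$. We may assume $t\ge N$ and form $N$ disjoint
groups of $\lfloor t/N\rfloor\ge t/(2N)$ terms. The sum over a group has norm
above $1/(4N)$ with probability $\lesssim t^{\sigma-1}$. By independence, this
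happens for all groups with probability $\lesssim t^{-4}$. Otherwise we keep a
group with a small sum, drop the other $z_iz_i'$ from $S$, and obtain
\[
S\succeq aM^{-1}+\frac t{2N}\Sigma M^{-1}-\frac1{4N}I\succeq\frac1{4N}I\enspace.
\]
Finally, $\delta_{t+1}\le4N\|z\|^2$ on $G$ and $\delta_{t+1}\le1/a_0$ always.
Hence $E\delta_{t+1}^2\lesssim\mu[h_\nu^2]/t^2+t^{-4}\lesssim t^{\sigma-2}$, and
the last claim follows from Jensen's inequality.
\end{proof}

If $S$ is replaced by $I$, the prediction becomes $z'w=\tilde f_t(x_{t+1})$,
where
\[
\tilde f_t=\sum_ng_n(\nu)v_{n,t}\enspace,\qquad
v_{n,t}=\frac1t\sum_{i=1}^ty_i\sum_{|k|=n}\phi_k(x_i)\phi_k\in\Hcal_n\enspace.
\]
For independent identically distributed (i.i.d.) examples with the regression
function $r$ we also have $z'Ew=f_\nu(x_{t+1})$, where
\[
f_\nu=\sum_ng_n(\nu)P_nr\enspace.
\]
Put
\[
U_t=\sqrt{\delta_{t+1}}(\gamma_{t+1}-y_{t+1})\enspace,\qquad
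V_t=\|z\|\,z'w\enspace,\qquad\bar V_t=\|z\|\,z'Ew\enspace.
\]
Define $U_0$ by the same formula and let $V_0=\bar V_0=0$. Since
$\delta_t\le1/a_0$, equality (\ref{eq_regret}) implies that
\begin{equation}
\label{eq_RU}
R_T\asymp\sum_{t<T}U_t^2\enspace.
\end{equation}

\begin{lemma}
\label{lem_replace}
There is $\alpha_1\in(0,\alpha)$ such that for all $T\ge a$ and all admissible
outcomes
\[
E\sum_{t<T}(U_t-V_t)^2\lesssim(T/a)^{\alpha_1}\enspace.
\]
For i.i.d.\ examples the same holds with $\bar V_t$ in place of $V_t$.
\end{lemma}

\begin{proof}
Take $\sigma\in(\alpha,(1+\alpha)/2)$ and $\alpha_1\in(0,\alpha)$ with
$\alpha_1\ge2\sigma-1$. As $0<2\sigma-\alpha_1\le1$ and $\nu\le t/a_0$, we have
$\nu^{2\sigma}/t^2\lesssim\nu^{\alpha_1}/t$. Dropping the index $t+1$, write
\[
U_t-V_t=-\sqrt\delta\,y+(\sqrt\delta-\|z\|)\,z'S^{-1}w
+\|z\|\,z'(I-S)S^{-1}w\enspace.
\]
On $G$ we have $\delta\lesssim\|z\|^2$, and (\ref{eq_linear}) gives
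$\|S^{-1}w\|^2\lesssim t$. Also
\[
\bigl|\sqrt\delta-\|z\|\bigr|\le\frac{|z'S^{-1}(I-S)z|}{\|z\|}\lesssim D\|z\|\enspace.
\]
Thus $(U_t-V_t)^2\lesssim\|z\|^2+tD^2\|z\|^4$ on $G$. Outside $G$ we use the
bound $U_t^2+V_t^2\lesssim t^2$, which follows from $\delta\le1/a$,
$\|z\|^2\le1/a$, $\gamma^2\le t\delta$, and $\|w\|^2\le t^2/a$. Since $z$ is
independent of $D$, Lemmas~\ref{lem_h} and~\ref{lem_sample} yield
\[
E(U_t-V_t)^2\lesssim\frac{\mu[h_\nu]}t+\frac{\nu^{2\sigma}}{t^2}+\frac1{t^2}
\lesssim\frac{\nu^{\alpha_1}}t+\frac1{t^2}\enspace.
\]
For i.i.d.\ examples $E\|w-Ew\|^2\le\mu[h_\nu]$, and so
\[
E(V_t-\bar V_t)^2\le\frac{\mu[h_\nu^2]\,\mu[h_\nu]}{t^2}
\lesssim\frac{\nu^{2\sigma}}{t^2}\lesssim\frac{\nu^{\alpha_1}}t\enspace.
\]
Summing over $1\le t<T$ and adding $U_0^2\le1/a_0$ completes the proof.
\end{proof}

\subsection{The Upper Bound}

For any $v_n\in\Hcal_n$, inequalities (\ref{eq_h_sharp}) and (\ref{eq_Z}) and
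the triangle inequality give
\begin{equation}
\label{eq_upper}
\mu\Bigl[h_\nu\Bigl(\sum_ng_n(\nu)v_n\Bigr)^2\Bigr]^{1/2}\lesssim
\frac{\nu^{\alpha/4}}{\ell(\nu)^{1/4}}
\sum_n\frac{g_n(\nu)q^{-\alpha n/4}}{(n+1)^{1/4}}\|v_n\|_\mu\enspace.
\end{equation}
Below, suprema are over $v\in\Hcal_n$ with $\|v\|_\mu=1$. Whatever the outcomes,
\[
\|v_{n,t}\|_\mu=\sup_v\frac1t\sum_{i=1}^ty_iv(x_i)
\le\sup_v\frac1t\sum_{i=1}^t|v(x_i)|\enspace.
\]
Let $\xi_i$ be independent fair signs. The symmetrisation and contraction
inequalities (\cite{LT}, Lemma~6.3 and Theorem~4.12) give
\[
E\sup_v\Bigl|\sum_{i=1}^t\bigl(|v(x_i)|-\mu[|v|]\bigr)\Bigr|^2
\le16E\sup_v\Bigl|\sum_{i=1}^t\xi_iv(x_i)\Bigr|^2=16t\dim\Hcal_n\enspace.
\]
Together with (\ref{eq_L1}) this implies that
\[
(E\|v_{n,t}\|_\mu^2)^{1/2}\lesssim(n+1)^{-1/4}+(n+1)^{d/2}t^{-1/2}\enspace.
\]
For admissible outcomes $x_{t+1}$ is independent of $\tilde f_t$. Applying
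Minkowski's inequality to (\ref{eq_upper}) and then using (\ref{eq_sum}) we get
\[
EV_t^2=\frac1tE\mu[h_\nu\tilde f_t^2]
\lesssim\frac{\nu^\alpha}t\left(\ell(\nu)^{-3/2}+\frac{\ell(\nu)^{d-1}}t\right)
\lesssim\frac{\Lambda(t/a)}t\enspace.
\]
Since $\Lambda(t/a)\lesssim(t/T)^{\alpha/2}\Lambda(T/a)$ for $t\le T$, the sum of
these bounds is $\lesssim\Lambda(T/a)$. Lemma~\ref{lem_replace} and
(\ref{eq_RU}) now prove the upper bound in Theorem~\ref{th_worst}.

\begin{remark}
Knowledge of future signals cannot increase the exponent. For all outcomes
$R_T\le2\sum_{t\le T}(\delta_t+t\delta_t^2)$, and by Lemma~\ref{lem_sample} the
expectation of the right-hand side is at most $T^{\alpha+o(1)}$.
\end{remark}

\subsection{Isolating One Eigenspace}

Consider i.i.d.\ examples and put
\[
B(\nu)=\mu[h_\nu f_\nu^2]\enspace,\qquad
\Bcal(\nu)=\int_0^\nu B(u)\frac{du}u\enspace.
\]
Since $|r|\le1$, inequality (\ref{eq_L1}) gives
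$\|P_nr\|_\mu\lesssim(n+1)^{-1/4}$. By (\ref{eq_upper}) and (\ref{eq_sum}),
\begin{equation}
\label{eq_B}
B(\nu)\lesssim\Lambda(\nu)\enspace.
\end{equation}
We also have
\begin{equation}
\label{eq_abs}
\sum_ng_n(\nu)|P_nr|\le\sum_ng_n(\nu)\Pi_n^{1/2}\|P_nr\|_\mu
\le h_\nu^{1/2}\le\nu^{1/2}\enspace.
\end{equation}
As $0\le\nu\,dg_n/d\nu\le g_n$, it follows that $B\le\mu[h_\nu^2]$ and
$|\nu\,dB/d\nu|\le3\mu[h_\nu^2]$. Fix $\sigma\in(\alpha,1)$. By
(\ref{eq_h_rough}), the function $t\mapsto B(t/a)/t$ is $O(t^{\sigma-1})$ and
its derivative is $O(t^{\sigma-2})$. Comparing its sum with its integral yields
\begin{equation}
\label{eq_sumint}
E\sum_{t<T}\bar V_t^2=\sum_{t=1}^{T-1}\frac{B(t/a)}t=\Bcal(T/a)+O(1)
\end{equation}
uniformly in $r$ and $a\ge a_0$.

The components of $f_\nu$ are not orthogonal with respect to the weight
$h_\nu$, and for a particular $\nu$ they may cancel. The next lemma shows that
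they cannot cancel for all $\nu$. Its proof is a form of Stieltjes inversion.

\begin{lemma}
\label{lem_invert}
Let $A_n=\mu[\Pi_n(P_nr)^2]$. For all $n\ge1$ and $L\ge0$
\[
A_n\lesssim\Bcal(e^L/\lambda_n)+e^{-L^2/4}n^{-3/2}q^{-\alpha n}\enspace.
\]
\end{lemma}

\begin{proof}
Define
\[
\Psi(\omega)=e^{-\omega^2}\frac{\sin(\pi\omega/\ln q)}{\pi\omega/\ln q}\enspace,
\qquad W(u)=\frac{\Psi(u-i\pi)-\Psi(u+i\pi)}{2\pi i}\enspace.
\]
The function $\Psi$ is entire and $|W(u)|\lesssim e^{-u^2}$ for real $u$.
Integrate $\Psi(\omega)/(1-q^{n-j}e^{-\omega})$ along the boundary of the strip
$|\mathrm{Im}\,\omega|\le\pi$. In the strip the denominator vanishes only at
$(n-j)\ln q$, where its derivative is 1. At $\omega=u\pm i\pi$ it equals
$1/g_j(e^u/\lambda_n)$. The residue theorem gives
\[
\int_\R W(u)g_j(e^u/\lambda_n)\,du=\Psi((n-j)\ln q)=
\begin{cases}1&\text{if }j=n,\\0&\text{otherwise.}\end{cases}
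\]
Multiply by $P_jr$ and sum over $j$; by (\ref{eq_abs}) the sum and the integral
can be interchanged. We get the pointwise equality
\[
P_nr=\int_\R W(u)f_{e^u/\lambda_n}\,du\enspace.
\]
For $\nu=e^u/\lambda_n$ we have $\Pi_n\le h_\nu/g_n(\nu)=(1+e^{-u})h_\nu$. By
the Cauchy--Schwarz inequality,
\[
A_n\lesssim\int_\R|W(u)|(1+e^{-u})B(e^u/\lambda_n)\,du
\lesssim\int_\R e^{-u^2/2}B(e^u/\lambda_n)\,du\enspace.
\]
The integral over $u\le L$ is at most $\Bcal(e^L/\lambda_n)$. For $u>L$
inequality (\ref{eq_B}) gives
$B(e^u/\lambda_n)\lesssim e^{\alpha u}n^{-3/2}q^{-\alpha n}$, and
$\int_L^\infty e^{\alpha u-u^2/2}du\lesssim e^{-L^2/4}$.
\end{proof}

If $P_nr\ne0$ and $v=P_nr/\|P_nr\|_\mu$, then $\Pi_n\ge v^2$, and hence
\begin{equation}
\label{eq_A}
A_n\ge\|P_nr\|_\mu^2\,\mu[v^4]\enspace.
\end{equation}

\subsection{The Lower Bound}

Let $n$ be large and even. Take $y_t=r(x_t)$, where
\[
r(x)=\sign\psi_n(x^{(1)})\prod_{i=2}^de^{-(1-\rho)(x^{(i)})^2/2}\enspace.
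\]
Write $\varphi_j$ for the eigenfunctions $\phi_j$ in dimension 1. Every factor
in the product equals $\rho^{1/4}\varphi_0(x^{(i)})$, so
\[
P_nr=\rho^{(d-1)/4}\mu[|\varphi_n(x^{(1)})|]\,\phi_{(n,0,\ldots,0)}\enspace.
\]
For even $n$ we have
$\psi_n(0)^2=\pi^{-1/2}\binom n{n/2}2^{-n}\asymp n^{-1/2}$, and
\[
\psi_n(x)=\psi_n(0)\left(\cos(\sqrt{2n+1}\,x)+o(1)\right)
\]
uniformly on $[0,1]$ as $n\to\infty$ (\cite{Szego}, Section~8.22). Therefore
$\mu[|\varphi_n(x^{(1)})|]\gtrsim n^{-1/4}$. Lemma~\ref{lem_fourth}, applied in
dimension 1 with a constant $\theta$, gives
\[
\mu[\phi_{(n,0,\ldots,0)}^4]\asymp\mu[\varphi_n(x^{(1)})^4]
\gtrsim n^{-1}q^{-\alpha n}\enspace.
\]
By (\ref{eq_A}), $A_n\gtrsim n^{-3/2}q^{-\alpha n}$. If $L$ is a sufficiently
large constant, the last term in Lemma~\ref{lem_invert} can be absorbed, and
$\Bcal(e^L/\lambda_n)\gtrsim n^{-3/2}q^{-\alpha n}$.

Suppose that $T/a$ is large, and choose the largest even $n$ with
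$e^L/\lambda_n\le T/a$. Then $q^{-n}\asymp T/a$ and $n\asymp\ell(T/a)$, so
$\Bcal(T/a)\gtrsim\Lambda(T/a)$. We have
$U_t^2\ge\frac12\bar V_t^2-(U_t-\bar V_t)^2$. Thus (\ref{eq_RU}),
(\ref{eq_sumint}), and Lemma~\ref{lem_replace} give $ER_T\gtrsim\Lambda(T/a)$ as
soon as $T/a$ exceeds a constant.

If $T/a$ is below this constant, let the outcomes be fair signs independent of
each other and of the signals. Feature vectors have norm 1, so
$\delta_t\ge1/(a+t-1)$. By (\ref{eq_regret}),
$ER_T\ge\sum_{t\le T}1/(a+t)\ge1/2\gtrsim\Lambda(T/a)$.

It remains to prove (\ref{eq_zero}). Let $T_0=\lfloor T/2\rfloor$ and take the
function $r$ constructed for the horizon $T_0$. Let $y_t=r(x_t)$ for
$t\le T_0$, let $y_t=-r(x_t)$ for $T_0<t\le2T_0$, and let $y_T=0$ if $T$ is odd.
Using (\ref{eq_linear}) with $t=T$ we get
\[
\Loss_T-\sum_{t=1}^Ty_t^2=R_T-w'S^{-1}w\ge R_{T_0}-w'S^{-1}w\enspace.
\]
The vector $w$ has independent summands and $Ew=0$, so
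$E\|w\|^2\le\mu[h_{T/a}]$. Considering $G$ and its complement separately gives
\[
Ew'S^{-1}w\lesssim\mu[h_{T/a}]+T^{-3}\lesssim(T/a)^{\alpha/2}\enspace.
\]
For large $T/a$ this is negligible compared with
$ER_{T_0}\gtrsim\Lambda(T/a)$. The proof of Theorem~\ref{th_worst} is complete.

\subsection{A Fixed Source}

We turn to Theorem~\ref{th_iid}. The ridge is now fixed, and we take $a_0=a$.
First we check that the expectation in (\ref{eq_sumint}) is not produced by rare
events.

\begin{lemma}
\label{lem_conc}
There is $\alpha_2<\alpha$ such that
$E\bigl|\sum_{t<T}\bar V_t^2-\Bcal(T/a)\bigr|\lesssim T^{\alpha_2}$.
\end{lemma}

\begin{proof}
The variables $\bar V_t$ are independent, and (\ref{eq_abs}) gives
$\bar V_t^2\le h_{t/a}(x_{t+1})^2/t$. At $s=\alpha/2$ the function
$2s-(2\tau_s/\rho-1)$ equals $\alpha$ and has the derivative
\[
2-2\Bigl(1-\frac{\rho^2}4\Bigr)\frac{\artanh\rho}\rho
\le2-2\Bigl(1-\frac{\rho^2}4\Bigr)\Bigl(1+\frac{\rho^2}3\Bigr)<0\enspace.
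\]
We can therefore fix $s\in(\alpha/2,1)$, $\zeta\in(1-\alpha,1)$, and
$\eta\in(0,\alpha)$ such that $2s-\zeta(2\tau_s/\rho-1)<\alpha-\eta$.

Split each $\bar V_t^2$ according to whether $\rho\|x_{t+1}\|^2>\zeta\ln t$. By
(\ref{eq_h_rough}), the expectation of the outer part is at most a constant
times
\[
t^{2s-1}\int_{\rho\|x\|^2>\zeta\ln t}e^{-(2\tau_s-\rho)\|x\|^2}dx
\lesssim t^{\alpha-\eta-1}\enspace.
\]
The outer parts thus have the total expectation $\lesssim T^{\alpha-\eta}$. By
(\ref{eq_h_sharp}), each inner part is $\lesssim T^{\alpha-1+\zeta}$, and by
(\ref{eq_B}) their total expectation is $\lesssim T^\alpha$. The variance of
their sum is therefore $\lesssim T^{2\alpha-(1-\zeta)}$. In view of
(\ref{eq_sumint}) we can take $\alpha_2=\alpha-\min(\eta,(1-\zeta)/2)$.
\end{proof}

Take $\alpha_3$ strictly between $\max(\alpha_1,\alpha_2)$ and $\alpha$. By
Markov's inequality and the Borel--Cantelli lemma, almost surely the random
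quantities estimated in Lemmas~\ref{lem_replace} and~\ref{lem_conc} are at most
$T^{\alpha_3}$ for all sufficiently large $T$ that are powers of 2. For such $T$
relations (\ref{eq_RU}) and (\ref{eq_B}) give
\begin{equation}
\label{eq_as}
\Bcal(T/a)\lesssim R_T+T^{\alpha_3}\lesssim T^\alpha\enspace.
\end{equation}
Since $R_T$ is monotonic, $\limsup\ln R_T/\ln T\le\alpha$.

We claim that $\|P_nr\|_\mu=e^{-o(n)}$ along an infinite sequence of $n$.
Otherwise $\|P_nr\|_\mu=O(\omega^{2n})$ for some $\omega\in(0,1)$, and
$F=\sqrt p\sum_n\omega^{-n}P_nr$ belongs to $L_2(\R^d)$. Then for almost all $x$
the value $r(x)\sqrt{p(x)}$ is the integral of the kernel (\ref{eq_mehler})
against $F(\tilde x)\,d\tilde x$. This integral converges locally uniformly for
$x\in\mathbb C^d$ and defines an entire function. The function $1/\sqrt p$ is
entire too, which contradicts the assumption on $r$.

Along this sequence let $v=P_nr/\|P_nr\|_\mu$. We have
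$\mu[|v|]\ge\mu[rv]=\|P_nr\|_\mu$. Lemma~\ref{lem_fourth} with
$\theta=\|P_nr\|_\mu$ and (\ref{eq_A}) give $A_n\ge q^{-\alpha n}e^{-o(n)}$.
Apply Lemma~\ref{lem_invert} with $L=\sqrt n$. Its last term contains the factor
$e^{-n/4}$ and is negligible, so
\[
\Bcal(e^{\sqrt n}/\lambda_n)\ge q^{-\alpha n}e^{-o(n)}\enspace.
\]
Let $T_n$ be the least power of 2 that is not below $ae^{\sqrt n}/\lambda_n$.
Then $T_n=q^{-n}e^{o(n)}$, and (\ref{eq_as}) implies that
$R_{T_n}\ge T_n^{\alpha-o(1)}$. This proves the first statement of
Theorem~\ref{th_iid}.

If $r$ is a non-zero multiple of $\sign x^{(1)}$, then by Appendix~B we can use
the sequence of all large odd $n$. As $\ln T_{n+2}/\ln T_n\to1$, the
monotonicity of $R_T$ gives $R_T\ge T^{\alpha-o(1)}$ for all $T$. This proves
the second statement.

\begin{remark}
Some condition on $r$ is necessary. If $r=0$, then $\bar V_t=0$ and
$ER_T\lesssim T^{\alpha_1}$, however noisy the outcomes are. Noise alone does
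not produce the exponent $\alpha$.
\end{remark}

\section*{Appendix A. A Local Estimate for Hermite Functions}

Estimates of the following kind are well known; we give a short proof.

\begin{lemma}
Fix $\eps\in(0,1)$. For all $n$ and $v\in\Hcal_n$ we have
$Z_v(-\eps)\lesssim(n+1)^{-1/2}\|v\|_\mu^2$.
\end{lemma}

\begin{proof}
Put $\tilde x=x$ in the one-dimensional formula (\ref{eq_mehler}) and integrate
against $e^{-\eps x^2}$. In the notation of Lemma~\ref{lem_reflect},
\[
\sum_j\omega^jJ_{jj}(-\eps)=
(1+\eps)^{-1/2}(1-\omega)^{-1/2}(1-\omega/Q_\eps)^{-1/2}\enspace.
\]
The coefficients of $(1-\omega)^{-1/2}$ are
$\binom{2j}j4^{-j}\le(j+1)^{-1/2}$. Since $(l+1)(j-l+1)\ge j+1$ for
$0\le l\le j$, we get
$J_{jj}(-\eps)\le(j+1)^{-1/2}\sum_lQ_\eps^{-l}\lesssim(j+1)^{-1/2}$.

Write $v=\sum_{|k|=n}e_k\phi_k$. Let $i(k)$ be the position of the first largest
entry of $k$, and let $v_i$ collect the terms with $i(k)=i$. Two different
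multi-indices with the same sum differ in some position other than $i$. The
cross terms in $\mu[v_i^2e^{-\eps(x^{(i)})^2}]$ therefore vanish, and
\[
Z_v(-\eps)\le d\sum_{i=1}^d\mu[v_i^2e^{-\eps(x^{(i)})^2}]
\lesssim\sum_ke_k^2(k_{i(k)}+1)^{-1/2}\enspace.
\]
It remains to note that $k_{i(k)}\ge n/d$.
\end{proof}

\section*{Appendix B. The Coefficients of the Sign Function}

\begin{lemma}
If $r(x)=\sign x^{(1)}$, then $\|P_nr\|_\mu\gtrsim1/n$ for all large odd $n$.
\end{lemma}

\begin{proof}
The coefficient $\mu[r\phi_{(n,0,\ldots,0)}]$ is a positive constant times
$e_n=\int_\R\sign(x)\psi_n(x)e^{-\rho x^2/2}dx$. Substitute (\ref{eq_gen}),
complete the square, and use $2/(1+\rho)=1+q$. For a constant $C>0$ we get
\[
\sum_ne_n\frac{\xi^n}{\sqrt{n!}}
=C\xi\int_0^1\exp\left(\frac{\xi^2}2\left(q-(1+q)u^2\right)\right)du\enspace,
\]
and hence
\[
e_{2j+1}=C\,\frac{\sqrt{(2j+1)!}}{2^jj!}\int_0^1\left(q-(1+q)u^2\right)^jdu\enspace.
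\]
The fraction is at least 1. The function $q-(1+q)u^2$ decreases from $q<1$ to
$-1$ and has a bounded derivative. The interval where it is positive contributes
at most $q^j$ to the integral. The interval where it is negative contributes
$\gtrsim1/j$ in absolute value.
\end{proof}

\end{document}
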